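\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\dt}{\Delta t}
\newcommand{\acc}{\varepsilon_{\mathrm{total}}}
\newcommand{\cna}{C_{\mathrm{NA}}}
\newcommand{\cmfa}{C_{\mathrm{MFA}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Anisotropic Consensus-Based Optimization for Separable Objectives:\\
A Short Convergence Proof in Discrete Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
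\maketitle

\begin{abstract}
\noindent
Bonandin, Riedl and Veneruso proved that anisotropic consensus-based optimization (CBO) finds the global minimizer of an additively separable function with high probability, once the inverse temperature exceeds a threshold determined by the individual components. We give a short, self-contained proof under the same assumptions, with their threshold and their rates in the step size and the number of particles. The argument stays in discrete time. A one-dimensional Gaussian inequality keeps mass near the minimizer, an induction keeps the consensus point there, and a linear recursion controls the mean. No stochastic calculus, Fokker--Planck equation or discretization estimate is needed, and no earlier result on CBO is used.
\end{abstract}

{\small
\noindent\textbf{Keywords:} global optimization, consensus-based optimization, additively separable functions, anisotropic noise, mean-field limit

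\noindent\textbf{AMS subject classifications:} 65K10, 90C26, 90C56, 65C35}

\section{Introduction}

Without information on the objective, the cost of a global search in $\R^D$ grows exponentially with $D$. Better guarantees require structure that the algorithm can use. Bonandin, Riedl and Veneruso \cite{BRV26} showed that consensus-based optimization \cite{PTTM} with anisotropic noise \cite{CJLZ} uses the following structure without being told about it.

\begin{assumption}[additive separability]\label{ass:sep}
There is a partition $\mathcal I_1,\dots,\mathcal I_L$ of $\{1,\dots,D\}$ into blocks of sizes $d_1,\dots,d_L$ such that
\[
\CE(x)=\sum_{\ell=1}^L\CE_\ell(x_{[\ell]}),\qquad x_{[\ell]}:=(x_k)_{k\in\mathcal I_\ell}\in\R^{d_\ell}.
\]
\end{assumption}

The number $\mathbf d:=\max_\ell d_\ell$ is the \emph{intrinsic dimension}. The goal is to find the global minimizer $x^*$ of $\CE$, which is assumed to exist and be unique. The blocks vary independently, so $x^*_{[\ell]}$ minimizes $\CE_\ell$. Additive constants do not affect the algorithm, and we normalize $\min\CE_\ell=0$ for all $\ell$.

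Fix $\alpha,\lambda,\sigma>0$ and a step size $\dt>0$. The \emph{consensus point} of a probability measure $\mu$ is
\[
x_\alpha(\mu):=\frac{\int x\,w(x)\,d\mu(x)}{\int w\,d\mu},\qquad w:=e^{-\alpha\CE}\in(0,1].
\]
For $x,m,\xi\in\R^D$ define $S(x,m,\xi)\in\R^D$ by
\begin{equation}\label{eq:S}
S(x,m,\xi)_k:=x_k+(x_k-m_k)\bigl(\sigma\sqrt{\dt}\,\xi_k-\lambda\dt\bigr).
\end{equation}
Anisotropic CBO starts from $N$ independent particles $X_0^i\sim\rho_0$ and iterates
\begin{equation}\label{eq:cbo}
X^i_{h+1}=S(X^i_h,\widehat m_h,\xi^i_h),\qquad
\widehat m_h:=x_\alpha\Bigl(\frac1N\sum_{i=1}^N\delta_{X^i_h}\Bigr).
\end{equation}
The $\xi^i_h$ are standard Gaussian vectors, independent of each other and of the initial positions.

\subsection{Contributions and main result}

We give a new proof of the main result of \cite{BRV26}, whose rigorous form is \cite[Theorem~3.8]{BRV26}. Here is a summary. The full statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

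\begin{theorem}\label{thm:informal}
Let Assumptions~\ref{ass:sep}, \ref{ass:reg}, \ref{ass:icp} and \ref{ass:init} hold, and let $2\lambda>\sigma^2$. For every accuracy $\acc>0$ there are a horizon $T$ and an explicit threshold $\alpha_0=\max_\ell\alpha_{0,\ell}$ with the following property. If $\alpha>\alpha_0$ and $\delta_2\in(0,1)$, then after $H=\lceil T/\dt\rceil$ steps
\[
\Bigl\|\frac1N\sum_{i=1}^NX^i_H-x^*\Bigr\|_\infty\le\acc
\]
with probability at least $1-\delta_2$, provided $\dt\le1$ and both $\dt$ and $1/N$ are at most a suitable multiple of $\acc^2\delta_2$. The number $\alpha_{0,\ell}$ depends on the objective only through $\CE_\ell$, and $D$ does not appear in it.
\end{theorem}

The proof in \cite{BRV26} passes through a McKean--Vlasov diffusion. It uses the well-posedness of this diffusion, a stability argument to separate it into blocks, and two-sided differential inequalities for a maximum of second moments. It also imports a lower bound on the mass near $x^*$ from \cite{FKR22} and the strong approximation theorem of \cite{BRV25}. Three changes remove these steps.

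\begin{enumerate}
\item We compare \eqref{eq:cbo} with a mean-field recursion that has the \emph{same step size}. Its existence and its separation into blocks are immediate, and there is no discretization error to estimate.
\item We bound the mass near $x^*$ by an inequality for a single Gaussian step (Lemma~\ref{lem:cos}). This inequality has no remainder term, so it can be iterated at any step size.
\item The theorem concerns the average of the particles, so we follow the \emph{mean} of the recursion. The mean solves a linear equation, and no decay of second moments is needed.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:ass} lists the assumptions. Section~\ref{sec:main} states two propositions and deduces the main theorem from them. Section~\ref{sec:proofs} proves the propositions, and Section~\ref{sec:concl} concludes.

\subsection{Related work on consensus-based optimization}

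Several ideas below come from earlier work, although we prove what we use.
\begin{itemize}
\item The theorem, and the factorization of the consensus point of a product measure, are due to \cite{BRV26}. Fiedler and Roith \cite{FR} build on that work to treat functions that are separable after a linear change of variables.
\item Fornasier, Klock and Riedl \cite{FKR24,FKR22} introduced the strategy of combining a quantitative Laplace principle with a mass bound obtained from a bump function. We keep this strategy. Their mass bound applies the generator to a smooth mollifier and treats three regions separately. Lemma~\ref{lem:cos} replaces this by two classical tools for Gaussian small-ball estimates: the first Dirichlet eigenfunction of an interval and the Cameron--Martin shift.
\item Taking the mean-field limit at a fixed step size was proposed by Borghi \cite{Borghi}, who adapted the continuous-time convergence results to that model.
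\item Section~\ref{sec:chaos} is a synchronous coupling argument \cite{Sznitman}. Handling the lack of global Lipschitz continuity by discarding a rare event follows Gerber, Hoffmann and Vaes \cite{GHV}, as does \cite{BRV25}. The growth bound for $x_\alpha$ goes back to \cite{CCTT}, and identity \eqref{eq:ratio} is standard in importance sampling.
\end{itemize}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. The set $B^\ell_r\subset\R^{d_\ell}$ is the closed $\|\cdot\|_\infty$-ball of radius $r$ around $x^*_{[\ell]}$. Angle brackets denote averages over particles, so that $\av{f(X)}:=\frac1N\sum_if(X^i)$.

\section{Assumptions on the objective and the initial law}\label{sec:ass}

These are the hypotheses of \cite[Theorem~3.8]{BRV26}, written in our normalization.

\subsection{Regularity assumptions}

\begin{assumption}\label{ass:reg}
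There are $C_u,c_u>0$ such that, for all $x,y\in\R^D$,
\[
|\CE(x)-\CE(y)|\le C_u(1+|x|+|y|)\,|x-y|,\qquad \CE(x)\le c_u(1+|x|^2).
\]
In addition, either $\overline\CE:=\sup\CE<\infty$, or there are $c_l,C_l>0$ with $\CE(x)\ge c_l|x|^2$ whenever $|x|\ge C_l$.
\end{assumption}

\subsection{Tractability assumptions}

\begin{assumption}\label{ass:icp}
Each $\CE_\ell$ is continuous, and there are $\eta_\ell,\nu_\ell,R_{0,\ell},\CE_{\infty,\ell}>0$ such that
\[
\|v-x^*_{[\ell]}\|_\infty\le\frac{\CE_\ell(v)^{\nu_\ell}}{\eta_\ell}\quad\text{for }v\in B^\ell_{R_{0,\ell}},
\qquad
\CE_\ell(v)>\CE_{\infty,\ell}\quad\text{for }v\notin B^\ell_{R_{0,\ell}}.
\]
\end{assumption}

For a tolerance $\delta>0$ put
\begin{equation}\label{eq:qr}
q_\ell:=\tfrac12\min\bigl\{(\eta_\ell\delta/2)^{1/\nu_\ell},\,\CE_{\infty,\ell}\bigr\},\qquad
r_\ell:=\max\bigl\{r\in[0,R_{0,\ell}]:\CE_\ell\le q_\ell\text{ on }B^\ell_r\bigr\}.
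\end{equation}
By continuity, $r_\ell>0$. If $\CE_\ell(v)\le2q_\ell$, the second condition of Assumption~\ref{ass:icp} places $v$ in $B^\ell_{R_{0,\ell}}$, and the first then places it in $B^\ell_{\delta/2}$. Thus
\begin{equation}\label{eq:level}
\{\CE_\ell\le 2q_\ell\}\subset B^\ell_{\delta/2},\qquad\text{and in particular}\qquad r_\ell\le\delta/2.
\end{equation}

\subsection{Initialization}

\begin{assumption}\label{ass:init}
The law $\rho_0$ is the product of its block marginals $\rho_0^1,\dots,\rho_0^L$, has a finite sixth moment, and contains $x^*$ in its support.
\end{assumption}

Let $V:=\frac12\max_k\int(x_k-x^*_k)^2\,d\rho_0(x)$, which is $\mathcal V_\infty(\rho_0)$ in \cite{BRV26}. If $V=0$, all particles stay at $x^*$, so we assume $V>0$.

\section{Discussion of the main result}\label{sec:main}

\paragraph{The mean-field recursion.}
With the initial positions and the noise of \eqref{eq:cbo}, set
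\begin{equation}\label{eq:mf}
Y^i_0=X^i_0,\qquad Y^i_{h+1}=S(Y^i_h,m_h,\xi^i_h),\qquad m_h:=x_\alpha\bigl(\operatorname{Law}(Y^1_h)\bigr).
\end{equation}
This is an explicit recursion, and each step preserves the finiteness of the sixth moment. The points $m_h$ are deterministic, so the sequences $Y^1,\dots,Y^N$ are i.i.d. We write $Y_h$ for $Y^1_h$.

\paragraph{Proof strategy.}
Proposition~\ref{prop:mean} shows that $\E Y_H$ is close to $x^*$. Proposition~\ref{prop:chaos} shows that $\av{X_H}$ is close to $\E Y_H$. The theorem then follows from Markov's inequality.

\subsection{Separability of the mean-field recursion}

\begin{lemma}\label{lem:sep}
Under Assumptions~\ref{ass:sep} and \ref{ass:init}, for all $h\ge0$ and $k\in\mathcal I_\ell$,
\[
m_{h,k}=\frac{\E\bigl[Y_{h,k}\,e^{-\alpha\CE_\ell(Y_{h,[\ell]})}\bigr]}{\E\,e^{-\alpha\CE_\ell(Y_{h,[\ell]})}}.
\]
\end{lemma}

\begin{proof}
The map $S$ acts coordinatewise and the $m_j$ are deterministic. Hence $Y_{h,[\ell]}$ is a function of the $\ell$-th blocks of $Y_0,\xi^1_0,\dots,\xi^1_{h-1}$, and the blocks of $Y_h$ are independent. Since $w$ is a product over the blocks, the factors from all other blocks cancel in the quotient defining $m_{h,k}$.
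\end{proof}

\subsection{Convergence of the mean}

With $q_\ell,r_\ell$ as in \eqref{eq:qr}, define
\begin{equation}\label{eq:astar}
\Lambda_\ell:=\log\frac{2^{d_\ell+1}\sqrt{2V}}{\delta\,\rho_0^\ell(B^\ell_{r_\ell/2})},\qquad
p_\ell:=d_\ell\Bigl(\frac{\lambda^2}{\sigma^2}+\frac{7\sigma^2\delta^2}{r_\ell^2}\Bigr),\qquad
\alpha_*(\delta,T):=\max_\ell\frac{\Lambda_\ell+p_\ell T}{q_\ell}.
\end{equation}
These numbers are finite because $x^*$ lies in the support of $\rho_0$.

\begin{proposition}\label{prop:mean}
Let Assumptions~\ref{ass:sep}, \ref{ass:icp} and \ref{ass:init} hold. Let $0<\delta\le\sqrt{2V}$, $T>0$ and $\alpha\ge\alpha_*(\delta,T)$. Then $\|m_0-x^*\|_\infty\le\delta$. If moreover $\lambda\dt\le1$ and $(H-1)\dt\le T$, then
\[
\|\E Y_H-x^*\|_\infty\le\sqrt{2V}\,e^{-\lambda H\dt}+\delta.
\]
\end{proposition}

\subsection{Global convergence of the numerical scheme}

\begin{proposition}\label{prop:chaos}
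Let Assumption~\ref{ass:reg} hold, let $\rho_0$ have a finite sixth moment, and let $T>0$. There is $K>0$ such that, for all $N\ge1$, $\dt\le1$ and $H\dt\le T$,
\[
\E\bigl|\av{X_H}-\E Y_H\bigr|^2\le\frac KN,\qquad \E\bigl|\av{X_H}-m_0\bigr|^2\le K.
\]
The constant $K$ depends only on the constants of Assumption~\ref{ass:reg}, the sixth moment of $\rho_0$, and $\alpha,\lambda,\sigma,T$.
\end{proposition}

Neither proposition requires $2\lambda>\sigma^2$. That condition enters only through the threshold \cite[(81)]{BRV26}, which we now recall. For $\gamma:=2\lambda-\sigma^2>0$, $\vartheta\in(0,1)$ and $T>0$, put
\[
c:=\min\Bigl\{\frac{\vartheta\gamma}{2\sqrt2\,(\lambda+\sigma^2)},\frac{\sqrt{\vartheta\gamma}}{\sigma}\Bigr\},\qquad
\varepsilon:=Ve^{-(1+\vartheta/2)\gamma T},\qquad
\delta:=c\sqrt\varepsilon,\qquad \beta:=c\sqrt V.
\]
Let $q_\ell,r_\ell,\Lambda_\ell$ correspond to this $\delta$, and fix $s\in(1/2,1)$ with $(1-s)^2\le(2s-1)s$. The threshold is
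\begin{equation}\label{eq:a0}
\alpha_0(T):=\max_\ell\alpha_{0,\ell},\qquad
\alpha_{0,\ell}:=\frac1{q_\ell}\Bigl(\Lambda_\ell+\frac{1+\vartheta/2}{1-\vartheta}\,P_\ell\,T\Bigr),
\end{equation}
where
\[
P_\ell:=2d_\ell\max\Bigl\{\frac{\lambda(sr_\ell+\beta\sqrt s)}{(1-s)^2r_\ell}
+\frac{\sigma^2(sr_\ell^2+\beta^2)(2s+1)}{(1-s)^4r_\ell^2},\ \frac{2\lambda^2}{(2s-1)\sigma^2}\Bigr\}.
\]

\begin{theorem}[Global convergence in probability]\label{thm:main}
Let Assumptions~\ref{ass:sep}, \ref{ass:reg}, \ref{ass:icp} and \ref{ass:init} hold. Let $2\lambda>\sigma^2$, $\vartheta\in(0,1)$, $T>0$ and $\alpha>\alpha_0(T)$. For $\acc>0$ put
\[
\kappa:=\frac{8\,\mathbf d\,V}{\acc^2}\,e^{-(1-\vartheta)\gamma T}.
\]
Then, for all $N\ge1$, $0<\dt\le1$ and all $H$ with $T\le H\dt\le2T+\dt$,
\begin{equation}\label{eq:main}
\Prob\bigl(\|\av{X_H}-x^*\|_\infty\le\acc\bigr)>\one_{\{\kappa<1\}}-\frac4{\acc^2}\Bigl(\cna\dt+\frac{\cmfa}N\Bigr).
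\end{equation}
The constants $\cna,\cmfa>0$ depend only on the constants of Assumption~\ref{ass:reg}, the sixth moment of $\rho_0$, and $\alpha,\lambda,\sigma,T$.
\end{theorem}

Since $\one_{\{\kappa<1\}}\ge(1-\kappa)_+^L$, the case $T=H\dt$ gives \cite[Theorem~3.8]{BRV26}; see also Remark~\ref{rem:compare}.

\begin{proof}
Twice a maximum of two numbers is at least their sum. Using $s\in(1/2,1)$ and $\beta\ge\delta$, we get
\[
P_\ell\ge d_\ell\Bigl(\frac{32\sigma^2\beta^2}{r_\ell^2}+\frac{2\lambda^2}{\sigma^2}\Bigr)\ge2p_\ell .
\]
Hence $\alpha>\alpha_*(\delta,2T)$. Also $\gamma<2\lambda$ gives $c<1/\sqrt2$, so $\delta\le\sqrt{2V}$. Proposition~\ref{prop:mean} therefore applies with horizon $2T$. Take $K$ from Proposition~\ref{prop:chaos} with horizon $2T+1$, and set $\cmfa:=4K$ and $\cna:=\lambda K$.

If $\kappa\ge1$, the right-hand side of \eqref{eq:main} is negative. Let $\kappa<1$. Then $\sqrt{2V}e^{-(1-\vartheta)\gamma T/2}<\acc/2$, and so
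\[
\sqrt{2V}\,e^{-\lambda H\dt}<\frac{\acc}2,\qquad \delta<\frac{\acc}4 .
\]

If $\lambda\dt\le1$, Proposition~\ref{prop:mean} gives $\|\E Y_H-x^*\|_\infty<3\acc/4$. By Markov's inequality, the failure probability is at most
\[
\Prob\Bigl(|\av{X_H}-\E Y_H|>\frac{\acc}4\Bigr)\le\frac{16K}{\acc^2N}=\frac{4\cmfa}{\acc^2N}.
\]
If $\lambda\dt>1$, we use $\|m_0-x^*\|_\infty\le\delta$ instead. The failure probability is then at most
\[
\Prob\Bigl(|\av{X_H}-m_0|>\frac{\acc}2\Bigr)\le\frac{4K}{\acc^2}\le\frac{4\cna\dt}{\acc^2}.\qedhere
\]
\end{proof}

\begin{corollary}[Computational complexity]\label{cor:main}
In the setting of Theorem~\ref{thm:main}, let $\delta_1,\delta_2\in(0,1)$ and suppose that
\[
T\ge T_0:=\frac1{(1-\vartheta)\gamma}\log\frac{8\,\mathbf d\,V}{\acc^2\delta_1},\qquad
N\ge\frac{8\cmfa}{\acc^2\delta_2},\qquad
\dt\le\min\Bigl\{1,\frac{\acc^2\delta_2}{8\cna}\Bigr\}.
\]
Let $H=\lceil T'/\dt\rceil$ with $T'\in[T,2T]$. Then $\|\av{X_H}-x^*\|_\infty\le\acc$ with probability at least $1-\delta_2$, and hence at least $(1-\delta_1)^L-\delta_2$.
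\end{corollary}

\begin{proof}
Here $\kappa\le\delta_1<1$, and each error term in \eqref{eq:main} is at most $\delta_2/2$.
\end{proof}

\begin{remark}[Comparison with the statements in \cite{BRV26}]\label{rem:compare}
\leavevmode
\begin{enumerate}
\item The bound in \cite[Theorem~3.8]{BRV26} is printed with $(1-\kappa)^L$. A positive part must be understood, since otherwise the bound exceeds $1$ for even $L$ and small $\acc$.
\item The informal \cite[Theorem~1.2]{BRV26} displays a simplified threshold without the term containing $P_\ell$. We treat the threshold \eqref{eq:a0} of the rigorous version.
\item The threshold in \cite[Corollary~3.9]{BRV26} is $\alpha_0(T_0)$, and it is printed together with an arbitrary horizon of at least $T_0+1$. That corollary is deduced from a theorem in which the threshold depends on the horizon, and we keep this dependence. Corollary~\ref{cor:main} allows $\alpha_0(T_0)$ for horizons in $[T_0,2T_0]$ and $\alpha_0(T)$ for any longer horizon $T$. We do not claim one threshold for all horizons.
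\item Neither of our constants contains $D$ explicitly, whereas $\cna$ is linear in $D$ in \cite{BRV26}. In both papers they depend on $\rho_0$ and on Assumption~\ref{ass:reg}, and these data can grow with $D$. Their growth in $\alpha$ and $T$ is discussed in Remark~\ref{rem:constants}.
\end{enumerate}
\end{remark}

\section{Proof details for the results of Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:mean}}

Let $\psi(t):=\cos t$ for $|t|\le\pi/2$, and $\psi(t):=0$ otherwise.

\begin{lemma}\label{lem:cos}
If $\xi$ is a standard real Gaussian variable, then for all $t,a,b\in\R$,
\[
\E\,\psi^2\bigl(t+a(\xi-b)\bigr)\ge e^{-a^2-b^2}\,\psi^2(t).
\]
\end{lemma}

\begin{proof}
We first check that $\psi(t+z)+\psi(t-z)\ge(2-z^2)\psi(t)$ for all $z$. This is trivial unless $|t|<\pi/2$ and $|z|<\sqrt2$. In that case $t\pm z$ lie in $[-\pi,\pi]$, where $\psi\ge\cos$, so the left-hand side is at least $2\cos t\cos z\ge(2-z^2)\cos t$.

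By the symmetry of $\xi$, it follows that $\E\psi(t+a\xi)\ge(1-a^2/2)\psi(t)$ for all $t$ and $a$. Now $a\xi$ has the law of a sum of $n$ independent Gaussians of variance $a^2/n$. For large $n$, applying the bound to each summand gives the factor $(1-a^2/(2n))^n$, which tends to $e^{-a^2/2}$. A shift of the Gaussian density and the Cauchy--Schwarz inequality then yield
\[
e^{-a^2/2}\psi(t)\le\E\psi(t+a\xi)
=\E\Bigl[\psi\bigl(t+a(\xi-b)\bigr)e^{b\xi-b^2/2}\Bigr]
\le e^{b^2/2}\Bigl(\E\psi^2\bigl(t+a(\xi-b)\bigr)\Bigr)^{1/2}.\qedhere
\]
\end{proof}

The lemma suits \eqref{eq:S} because the drift and the noise carry the same factor $x_k-m_k$. The shift $b$ is therefore constant, even where the noise vanishes.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Translate so that $x^*=0$. We show by induction that $\|m_h\|_\infty\le\delta$ for all $h<H$. Suppose that $\|m_j\|_\infty\le\delta$ for all $j<h$. Fix a block $\ell$, and drop its index from $d_\ell,q_\ell,r_\ell,p_\ell,\Lambda_\ell$ and $B^\ell_r$.

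\emph{Step 1: second moments.}
Let $j<h$. If $\E Y_{j,k}^2\le M^2$ for some $M\ge\delta$, then $\lambda\dt\le1$ gives
\[
\E Y_{j+1,k}^2=\E\bigl((1-\lambda\dt)Y_{j,k}+\lambda\dt\,m_{j,k}\bigr)^2+\sigma^2\dt\,\E(Y_{j,k}-m_{j,k})^2
\le(1+4\sigma^2\dt)M^2.
\]
Starting from $M=\sqrt{2V}$, we obtain for every $k$
\begin{equation}\label{eq:second}
\E Y_{h,k}^2\le2V\,e^{4\sigma^2h\dt}.
\end{equation}

\emph{Step 2: mass near the minimizer.}
Let $\phi(y):=\prod_{k\in\mathcal I_\ell}\psi^2\bigl(\frac{\pi y_k}{2r}\bigr)$. Since $\cos^2(\pi/4)=1/2$,
\[
2^{-d}\,\one_{B_{r/2}}(y_{[\ell]})\le\phi(y)\le\one_{B_r}(y_{[\ell]}).
\]
For $j<h$ and $y_{[\ell]}\in B_r$, apply Lemma~\ref{lem:cos} to each coordinate $k\in\mathcal I_\ell$ with
\[
t=\frac{\pi y_k}{2r},\qquad a=\frac{\pi\sigma\sqrt{\dt}}{2r}\,(y_k-m_{j,k}),\qquad b=\frac{\lambda\sqrt{\dt}}\sigma .
\]
By \eqref{eq:level}, $|y_k-m_{j,k}|\le3\delta/2$, so $a^2\le6\sigma^2\delta^2\dt/r^2$. The coordinates of the noise are independent, and hence
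\[
\E\,\phi\bigl(S(y,m_j,\xi^1_j)\bigr)\ge e^{-p'\dt}\phi(y),\qquad
p':=d\Bigl(\frac{\lambda^2}{\sigma^2}+\frac{6\sigma^2\delta^2}{r^2}\Bigr)\le p-2\sigma^2 .
\]
The same inequality holds for $y_{[\ell]}\notin B_r$, where $\phi(y)=0$. Iterating it gives
\begin{equation}\label{eq:mass}
\Prob(Y_{h,[\ell]}\in B_r)\ge\E\phi(Y_h)\ge2^{-d}\rho_0^\ell(B_{r/2})\,e^{-p'h\dt}.
\end{equation}

\emph{Step 3: Laplace principle.}
Let $k\in\mathcal I_\ell$, and split the numerator in Lemma~\ref{lem:sep} according to whether $\CE_\ell(Y_{h,[\ell]})\le2q$. On this event $|Y_{h,k}|\le\delta/2$ by \eqref{eq:level}, and off it the weight is at most $e^{-2\alpha q}$. The denominator is at least $e^{-\alpha q}\,\Prob(Y_{h,[\ell]}\in B_r)$. Since $h\dt\le T$, the bounds \eqref{eq:second} and \eqref{eq:mass} give
\[
|m_{h,k}|\le\frac\delta2+\frac{e^{-\alpha q}\,\E|Y_{h,k}|}{\Prob(Y_{h,[\ell]}\in B_r)}
\le\frac\delta2+\frac\delta2\,e^{\Lambda+pT-\alpha q}\le\delta .
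\]
This completes the induction. The case $h=0$ used no condition on $\dt$, which proves the first claim.

Finally, $\E Y_{h+1}=(1-\lambda\dt)\,\E Y_h+\lambda\dt\,m_h$ and $\|\E Y_0\|_\infty\le\sqrt{2V}$. Therefore
\[
\|\E Y_H\|_\infty\le(1-\lambda\dt)^H\sqrt{2V}+\delta\le\sqrt{2V}\,e^{-\lambda H\dt}+\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:chaos}}\label{sec:chaos}

In this subsection Assumption~\ref{ass:reg} holds and $\dt\le1$. The letter $C$ denotes constants that depend only on the data allowed for $K$.

\begin{lemma}\label{lem:growth}
For every probability measure $\mu$ with finite second moment,
\begin{equation}\label{eq:growth}
|x_\alpha(\mu)|^2\le C\Bigl(1+\int|x|^2\,d\mu\Bigr).
\end{equation}
For $n\in\{2,6\}$, $x,m\in\R^D$ and a standard Gaussian vector $\xi$,
\begin{equation}\label{eq:step}
\E|S(x,m,\xi)|^n\le(1+C\dt)|x|^n+C\dt\,|m|^n .
\end{equation}
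\end{lemma}

\begin{proof}
By Jensen's inequality, $|x_\alpha(\mu)|^2\le\int|x|^2w\,d\mu\big/\int w\,d\mu$. If $\CE$ is bounded, \eqref{eq:growth} follows from $e^{-\alpha\overline\CE}\le w\le1$. Otherwise $|x|^2\le C_l^2+\CE(x)/c_l$ for all $x$. As $w$ is a decreasing function of $\CE$, the two have nonpositive covariance. So $\int\CE w\,d\mu\big/\int w\,d\mu\le\int\CE\,d\mu\le c_u(1+\int|x|^2d\mu)$, and \eqref{eq:growth} follows again.

For \eqref{eq:step}, let $J:=S(x,m,\xi)-x$. Then $|\E J|=\lambda\dt\,|x-m|$. Minkowski's inequality in $L^3$, applied to $\sum_kJ_k^2$, gives $(\E|J|^6)^{1/3}\le C\dt\,|x-m|^2$. Thus $\E|J|^n\le C\dt\,|x-m|^n$ for $n=2,6$. By Taylor's formula,
\[
|x+J|^n\le|x|^n+n|x|^{n-2}\,x\cdot J+C\bigl(|x|^{n-2}|J|^2+|J|^n\bigr).
\]
Take expectations and apply Young's inequality.
\end{proof}

Applied to \eqref{eq:mf}, the lemma gives $\E|Y_{h+1}|^6\le(1+C\dt)\,\E|Y_h|^6+C\dt$. Hence, for $h\dt\le T$,
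\begin{equation}\label{eq:apriori}
\E|Y_h|^6\le C,\qquad|m_h|\le C,\qquad \E w(Y_h)\ge e^{-\alpha\E\CE(Y_h)}\ge1/C,
\end{equation}
where the last bound uses Jensen's inequality.

\begin{lemma}\label{lem:cons}
Let $u_h:=\av{|X_h-Y_h|^2}^{1/2}$. For $h\dt\le T$,
\[
\E|\widehat m_h-m_h|^2\le C\bigl(\E u_h^2+1/N\bigr).
\]
\end{lemma}

\begin{proof}
Drop the index $h$. Treating $|x-y|\le1$ and $|x-y|>1$ separately, we see from Assumption~\ref{ass:reg} that $|w(x)-w(y)|\le\min\{1,C(1+|y|)|x-y|\}$. So $F(x):=(w(x),x\,w(x))\in\R^{1+D}$ satisfies
\[
|F(x)-F(y)|\le|x-y|+(1+|y|)\min\bigl\{1,\,C(1+|y|)|x-y|\bigr\}.
\]
Put $A^i:=1+|Y^i|$ and $R:=N^{1/10}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:F}
\av{|F(X)-F(Y)|}\le u+Cu\,\av{A^4\one_{A\le R}}^{1/2}+\av{A\one_{A>R}}.
\end{equation}
Let $G$ be the event $\av{A^4\one_{A\le R}}>\E A^4+1$, and collect the sampling errors in
\[
\zeta:=\one_G+\av{A\one_{A>R}}+\bigl|\av{F(Y)}-\E F(Y)\bigr|+\bigl|\av{A^2}-\E A^2\bigr| .
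\]

We claim that $\E\zeta^2\le C/N$. Hoeffding's inequality \cite{Hoeffding} says that an average of $N$ independent variables with values in $[0,M]$ exceeds its mean by $1$ or more with probability at most $e^{-2N/M^2}$. With $M=R^4$ it gives $\Prob(G)\le e^{-2N^{1/5}}\le C/N$. The second term of $\zeta$ has mean at most $R^{-5}\E A^6\le C/\sqrt N$ and variance at most $C/N$. The last two terms are norms of centered i.i.d.\ averages, with second moments at most $C/N$ by \eqref{eq:apriori}. This proves the claim.

It remains to show that $|\widehat m-m|\le C(u+\zeta)$ pathwise. Since $\av{|X|^2}\le2u^2+2\av{A^2}$, the bounds \eqref{eq:growth} and \eqref{eq:apriori} give
\[
|\widehat m|+|m|\le C(1+u+\zeta).
\]
This settles the case $u+\zeta\ge1$. If $u+\zeta<1$, then $|\widehat m|\le C$ and $G$ does not occur. By \eqref{eq:F}, $|\av{F(X)}-\E F(Y)|\le C(u+\zeta)$. The conclusion now follows from $\E w(Y)\ge1/C$ and the identity
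\begin{equation}\label{eq:ratio}
\E w(Y)\,(\widehat m-m)=\bigl(\E w(Y)-\av{w(X)}\bigr)\,\widehat m+\av{Xw(X)}-\E[Yw(Y)].
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
The map $S$ is linear in $(x,m)$, so
\[
X^i_{h+1}-Y^i_{h+1}=S\bigl(X^i_h-Y^i_h,\ \widehat m_h-m_h,\ \xi^i_h\bigr).
\]
Here $\xi^i_h$ is independent of the first two arguments. By \eqref{eq:step} with $n=2$ and Lemma~\ref{lem:cons},
\[
\E u_{h+1}^2\le(1+C\dt)\,\E u_h^2+C\dt/N .
\]
Since $u_0=0$ and $H\dt\le T$, it follows that
\begin{equation}\label{eq:coupling}
\E u_H^2\le C/N .
\end{equation}
Therefore $\E|\av{X_H}-\E Y_H|^2\le2\,\E u_H^2+2\,\E|Y_H|^2/N\le C/N$. The second bound of the proposition follows, because $|\E Y_H-m_0|\le C$ by \eqref{eq:apriori}.
\end{proof}

\begin{remark}[Size of the constants]\label{rem:constants}
The constant $K$ is an iterated exponential in $\alpha$ and $T$. The corresponding growth is called exponential in \cite[Theorem~3.8]{BRV26}, and \cite[Remark~3.10]{BRV26} notes that it may be super-exponential in $\alpha$. The constants used there are imported from \cite[Theorem~2.4]{BRV25}, and whatever growth they have can be transferred to \eqref{eq:main}.

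Indeed, under Assumptions~\ref{ass:reg} and \ref{ass:init}, with $T=H\dt$ and $\dt\le1$, that theorem gives
\[
\E|X^i_H-\overline X{}^i|^2\le C'\dt+C''/N .
\]
The $\overline X{}^i$ are i.i.d., and neither their law nor $C',C''$ depend on $\dt$ or $N$. By \eqref{eq:coupling} with $N\to\infty$, this law is the Wasserstein-$2$ limit of the law of $Y_H$ as $H\to\infty$ with $T$ fixed. For $\kappa<1$, the proof of Theorem~\ref{thm:main} and \eqref{eq:second} with $h=H$ thus give
\[
\|\E\overline X{}^1-x^*\|_\infty\le\tfrac34\acc,\qquad \E|\overline X{}^1-x^*|^2\le2DVe^{4\sigma^2T}.
\]
Markov's inequality for $\av{X_H}-\E\overline X{}^1$ then yields \eqref{eq:main} for any $\cna>8C'$ and $\cmfa>8C''+16DVe^{4\sigma^2T}$. The proof of Theorem~\ref{thm:main} does not use this remark.
\end{remark}

\section{Conclusions}\label{sec:concl}

The convergence theorem of \cite{BRV26} can be proved entirely in discrete time. Separability is used once, to cancel the other blocks in the consensus point. Lemma~\ref{lem:cos} and the Laplace principle keep that point near the minimizer, and the mean follows it by a linear recursion. The same argument removes the factor $(1-\delta_1)^L$ from the success probability and shows that the smaller threshold \eqref{eq:astar} suffices.

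\begin{thebibliography}{99}

\bibitem{BRV25}
S.~Bonandin, K.~Riedl, and S.~Veneruso.
Strong global convergence of the consensus-based optimization algorithm.
arXiv:2512.10654, 2025.

\bibitem{BRV26}
S.~Bonandin, K.~Riedl, and S.~Veneruso.
Exploiting structure with anisotropic consensus-based optimization.
arXiv:2607.10205, 2026.

\bibitem{Borghi}
G.~Borghi.
\emph{Mean-field theory for consensus-based optimization and extensions to constrained and multi-objective problems}.
PhD thesis, RWTH Aachen University and Universit\`a di Parma, 2024.

\bibitem{CCTT}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck, and O.~Tse.
An analytical framework for consensus-based global optimization method.
\emph{Math. Models Methods Appl. Sci.}, 28(6):1037--1066, 2018.

\bibitem{CJLZ}
J.~A. Carrillo, S.~Jin, L.~Li, and Y.~Zhu.
A consensus-based global optimization method for high dimensional machine learning problems.
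\emph{ESAIM Control Optim. Calc. Var.}, 27:S5, 2021.

\bibitem{FR}
C.~Fiedler and T.~Roith.
Consensus-based optimization for linearly separable functions.
arXiv:2609.01317, 2026.

\bibitem{FKR22}
M.~Fornasier, T.~Klock, and K.~Riedl.
Convergence of anisotropic consensus-based optimization in mean-field law.
In \emph{Applications of Evolutionary Computation}, pages 738--754. Springer, 2022.

\bibitem{FKR24}
M.~Fornasier, T.~Klock, and K.~Riedl.
Consensus-based optimization methods converge globally.
\emph{SIAM J. Optim.}, 34(3):2973--3004, 2024.

\bibitem{GHV}
N.~J. Gerber, F.~Hoffmann, and U.~Vaes.
Mean-field limits for consensus-based optimization and sampling.
arXiv:2312.07373, 2023.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{PTTM}
R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin.
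A consensus-based model for global optimization and its mean-field limit.
\emph{Math. Models Methods Appl. Sci.}, 27(1):183--204, 2017.

\bibitem{Sznitman}
A.-S. Sznitman.
Topics in propagation of chaos.
In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, 1989}, Lecture Notes in Math. 1464, pages 165--251. Springer, 1991.

\end{thebibliography}

\end{document}
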